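# The Candidate-Generation Gap of Replicated Sample-Average Approximation for Order Fulfillment

Claude

*Autonomous unpublished manuscript*

## Abstract

A fulfillment policy based on sample-average approximation (SAA) can solve $L$ independent problems with $N$ scenarios each and implement the best of their solutions. A recent regret bound for this policy contains an unquantified term, the candidate-generation gap between the best generated decision and the best feasible one. This paper determines the worst-case expected gap, up to universal constants, for every $N$, every $L$, and every number $d$ of bounded random cost factors. For $N\ge d$ and $L\ge 2^d$, it is of order $L^{-1/d}/\sqrt N+\sqrt d/N$. The second term is a floor that no number of replications removes, and it falls to $1/N$ when the factors are independent. With a total of $B$ scenarios for candidate generation, replication improves the rate from $B^{-1/2}$ to $B^{-2/3}$ when $d=1$, whereas a single pooled problem is rate-optimal for every $d\ge2$. The upper bound rests on a small-ball inequality of independent interest. Any sum of $N$ independent mean-zero vectors in $[-1,1]^d$ has maximum norm at most $\rho$ with probability at least $(c\rho/\sqrt N)^d$, whenever $C\sqrt d\le\rho\le\sqrt N$. Both the probability and the smallest radius are optimal up to the universal constants $c$ and $C$.

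## 1. Introduction

A retailer has only seconds to assign an arriving order to fulfillment locations and carriers. This limits the number of delivery and demand scenarios that one optimization model can contain. A standard response is to solve several small models on independent samples, compare their solutions on a larger sample, and implement the winner (Kleywegt et al., 2002). The comparison can only select a good decision if one of the small models has produced it.

Ye et al. (2026) use this procedure with scenarios drawn from conformal predictive distributions, with ten replications of fifty scenarios per order. Their regret bound has a forecast term, an evaluation term, and a candidate-generation gap. They bound the first two terms. The third remains in the final inequality, and their consistency statement assumes that it vanishes. The operational question is how far additional replications can substitute for additional scenarios in closing this gap.

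Concentration inequalities do not answer the question. They describe a typical replication, whereas the best of many replications depends on how often a sample is unusually accurate. Conformal predictive distributions are discrete and can be strongly skewed, and recourse costs that share a demand scenario are dependent. The probability of an accurate sample must therefore be bounded without a density, symmetry, or nondegeneracy assumption.

The main contribution is a matching upper and lower bound on the gap for all values of its three parameters. The bound shows how much replication helps, where it stops helping, and how a scenario budget should be divided. The technical contribution is the required small-ball inequality, which is proved by summing over the optimal bases of a linear program with random costs.

## 2. Related Work

The analysis draws on work about replicated SAA, about lists of estimates, and about discrepancy.

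### 2.1. Replications in Sample-Average Approximation

For $m$ decisions with bounded costs, the results of Kleywegt et al. (2002) give an error of order $\sqrt{\log m/N}$ for one replication, and hence for the best of several. Qian et al. (2024) bound the loss from restricting attention to subsample solutions, taking the failure probability of one solution as an input. Birge (2023) studies averages of subsample solutions in convex problems. Royset and Szechtman (2013) divide a computing budget between sampling and optimization, and Greenwald et al. (2006) tune the numbers of candidates and scenarios experimentally. Wallace (2000) observes that the best decision may be optimal in no single scenario, which is the case $N=1$ of the floor below. These studies do not give the worst-case gap as a function of both $L$ and $N$.

### 2.2. List Estimation

Zlatanov et al. (2026) show that the best of $L$ conditionally independent estimates in dimension $d$ has squared error at least of order $L^{-2/d}$ when the error has a bounded density. The lower bound $L^{-1/d}$ below uses the same volume principle. By contrast, the upper bound here holds for every bounded distribution, with constants that do not depend on $d$.

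### 2.3. Discrepancy and Small-Ball Probabilities

Spencer (1985) shows that $d$ vectors in $[-1,1]^d$ have a signed sum of maximum norm $O(\sqrt d)$. Beck (1983) proves that a random signed sum of $N$ Euclidean unit vectors has length at most $\sqrt d$ with probability at least $c_dN^{-d/2}$, and Hollom et al. (2025) study smaller radii. The closest dimension-explicit result is the Boolean small-ball inequality of Akbas and Sra (2026). For random signed sums of $N$ vectors in $[-1,1]^d$, it gives maximum norm at most $\rho$ with probability at least $\exp(-CNd/\rho^2)$ when $\rho\ge C\sqrt d$. At radius of order $\sqrt d$, Proposition 3 raises this bound from $e^{-CN}$ to $(cd/N)^{d/2}$ and allows arbitrary distributions in place of signs. Their theorem also covers matrices, which are not considered here.

Several proof ideas come from earlier work. The rounding step follows Lovász et al. (1986). The large-radius bound combines the entropy argument of Spencer (1985) with repeated halving (Matoušek et al., 1993), and the floor adapts the classical Hadamard and random-matrix discrepancy examples. Dyer et al. (1986) analyze optimal bases under exponential costs, and Koenker and Bassett (1978) obtain finite-sample distributions by summing over bases. Schneider (1982) uses the volume product of a zonoid to count vertices of random polytopes.

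## 3. Problem Setting

The order, the inventory state, and the fitted forecasts are fixed throughout. Logarithms are natural, and $c$ and $C$ denote positive universal constants that may change from line to line.

### 3.1. Fulfillment Costs as Random Factors

A *$d$-factor instance* consists of a finite, nonempty decision set $\mathcal Z$, a random scenario $\xi\in[0,1]^d$, and a scenario cost

$$
F(z,\xi)=r(z)+u(z)^\top\xi,\qquad u(z)\ge0,\quad \|u(z)\|_1\le W. \tag{1}
$$

The deterministic cost $r$, the number of decisions, and the joint distribution of the factors are unrestricted. The forecast objective is $\widehat J(z)=\mathbb E F(z,\xi)$.

The model of Ye et al. (2026) has this form when its costs are bounded. The lost-sales penalty and consolidation discount belong to $r$. The per-unit delivery cost of each fulfillment option, rescaled to $[0,1]$, is one factor. The recourse cost depends on the decision only through the remaining inventory, so it adds one factor for each attainable inventory vector. For a one-unit order, $d$ is therefore at most the number of options plus the number of locations plus one. If an order has at most $\bar u$ units, $W$ can be taken as $\bar u$ times the largest delivery-cost range, plus the largest recourse-cost range.

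### 3.2. Candidate-Generation Gap

Replication $\ell=1,\dots,L$ draws $N$ independent scenarios and returns an exact minimizer $z_\ell$ of their average cost. The replications are independent. The candidate-generation gap is

$$
\Gamma=\min_{\ell\le L}\widehat J(z_\ell)-\min_{z\in\mathcal Z}\widehat J(z).
$$

This is the gap of Ye et al. (2026) evaluated under the distribution that generates the scenarios. The two coincide for an exact forecast, and Proposition 5 accounts for forecast error. Because $\Gamma$ scales with $W$, let $G(d,N,L)$ be the supremum of $\mathbb E\Gamma$ over all $d$-factor instances with $W=1$. Every bound below holds for any rule that breaks ties among sample minimizers.

## 4. Theoretical Properties

### 4.1. Worst-Case Gap

The rate has a term that decreases with replication and a term that does not:

$$
\Phi_{\rm rep}=L^{-1/d}\sqrt{\frac{\log\bigl(2+d/\log(2L)\bigr)}{N}},
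\qquad
\Phi_{\rm floor}=\frac{\sqrt{\min\{d,N\}\log(2+d/N)}}{N}.
$$

Let $\Phi(d,N,L)=\min\{1,\Phi_{\rm rep}+\Phi_{\rm floor}\}$.

**Proposition 1 (Worst-case candidate-generation gap).** *For all positive integers $d$, $N$, and $L$,*

$$
c\,\Phi(d,N,L)\le G(d,N,L)\le C\,\Phi(d,N,L).
$$

*Moreover, for each $d$ and $N$ there is an instance with $W=1$ and finitely many scenarios in which every minimizer of every $N$-scenario average is at least $c\min\{1,\Phi_{\rm floor}\}$ from optimal.*

The proposition describes three regimes. For $L\le e^{\sqrt d}$, replication improves the worst-case gap by at most a constant factor. For $N\ge d$ and $L\ge2^d$, the gap is of order $L^{-1/d}/\sqrt N+\sqrt d/N$, so halving its first term requires $2^d$ times as many replications. Once $N\ge d$ and $L\ge(2N/d)^{d/2}$, only the floor remains. By the last statement, the floor also applies to stratified, antithetic, or hand-picked samples of $N$ equally weighted scenarios from the support.

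The factor $\sqrt d$ in the floor comes from dependence. Let $G_{\rm ind}$ be the supremum over instances whose factors are mutually independent, as when delivery deviations are independent across options and recourse costs are deterministic.

**Proposition 2 (Gap under independent factors).** *For all positive integers $d$, $N$, and $L$,*

$$
c\min\{1,\Phi_{\rm rep}+1/N\}\le G_{\rm ind}(d,N,L)\le C\min\{1,\Phi_{\rm rep}+1/N\}.
$$

Independence therefore lowers the floor and leaves the replication term unchanged.

The analysis also covers the setting of Kleywegt et al. (2002), which has no factor structure. Let $G_m(N,L)$ be the worst-case expected gap over problems with at most $m\ge3$ decisions and arbitrary scenario costs in $[0,1]$. Then

$$
c\,\Phi(m-2,N,L)\le G_m(N,L)\le C\,\Phi(m-1,N,L). \tag{2}
$$

The two sides have the same order when $\log L\le m^2$ and in the limit $L\to\infty$.

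### 4.2. Probability of an Accurate Sample

A replication returns a good decision whenever its sample mean is close to $\mathbb E\xi$ in every coordinate. The next result bounds the probability of this event from below.

**Proposition 3 (Small-ball bounds for arbitrary bounded distributions).** *There are universal constants $C_1$ and $C_2$ with the following property. Let $X_1,\dots,X_N$ be independent mean-zero random vectors in $[-1,1]^d$, not necessarily identically distributed, and let $S=\sum_iX_i$.*

*(i) If $N\ge d$, then for every $R>0$,*

$$
\mathbb P\bigl\{\|S\|_\infty\le2R+C_1\sqrt d\bigr\}\ge\Bigl(1+\frac{C_1\sqrt N}{R}\Bigr)^{-d}.
$$

*(ii) For every $0<s\le N$,*

$$
\mathbb P\bigl\{\|S\|_\infty\le C_2\sqrt{N\log(2+d/s)}\bigr\}\ge e^{-s}.
$$

Part (i) gives probability at least $(c\rho/\sqrt N)^d$ at every radius $C\sqrt d\le\rho\le\sqrt N$. Vectors of independent signs have probability at most $(C\rho/\sqrt N)^d$, and the Hadamard distribution of Appendix A.6 has probability zero at radius $c\sqrt d$. The Gaussian order of magnitude thus holds for every bounded distribution, down to the scale at which an accurate sample can cease to exist.

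### 4.3. Operational Implications

A retailer with a fixed number of scenarios must decide how many replications to form from them.

**Proposition 4 (Division of a scenario budget).** *For every positive integer $B$, up to universal constant factors,*

$$
\min_{LN\le B}G(d,N,L)\asymp
\begin{cases}
B^{-2/3}, & d=1,\\[2pt]
\min\bigl\{1,\sqrt{\log(2d)/B}\bigr\}, & d\ge2.
\end{cases}
$$

*The first rate is attained by $L=\lfloor B^{1/3}\rfloor$ and $N=\lfloor B^{2/3}\rfloor$, and the second by $L=1$ and $N=B$.*

The case $d=1$ arises when a fixed quantity is divided between two options and only their delivery-cost difference is uncertain. With more factors, splitting the budget does not improve the order of the worst-case gap. Replication may still be preferable because small problems solve faster or in parallel.

The remaining result bounds the regret of the implemented decision. Let $J$ be the objective under the true delivery-time distributions, and let $z^*$ minimize it. If each expected per-unit delivery cost is forecast within $\delta$, then $|J-\widehat J|\le\bar u\delta$ on $\mathcal Z$.

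**Proposition 5 (Regret bound with an explicit generation term).** *Suppose $|J-\widehat J|\le\bar u\delta$ on $\mathcal Z$, and let $\widehat z$ be the candidate with the lowest average cost on $N_2$ further independent scenarios. Then*

$$
\mathbb E\bigl[J(\widehat z)-J(z^*)\bigr]\le2\bar u\delta+W\sqrt{\frac{\log L}{2N_2}}+CW\,\Phi(d,N,L).
$$

The last term cannot be improved in the worst case, even with an exact forecast and exact evaluation. A small gap gives a small regret bound only when the evaluation sample is also large enough to identify the best candidate.

## 5. Conclusions

This paper determines how well the best of $L$ SAA solutions approximates the optimal decision. Replication reduces the worst-case gap at the rate $L^{-1/d}$, apart from a logarithmic factor, until it reaches a floor set by the discrepancy of the scenarios. With two or more cost factors, pooling the scenarios is rate-optimal.

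The results have limitations. They are worst-case statements over the class (1), with constants that are not optimized, so they do not predict the gap on a particular fulfillment network. They assume that every replication is solved to optimality, which excludes discarding candidates at a time limit. The bounds in (2) also leave open whether the exponent for $m$ unstructured decisions is exactly $1/(m-2)$.

## Appendix A. Proofs and Supporting Results

### A.1. Setup and Cited Results

In this appendix, $\|\cdot\|$ is the maximum norm, $x_+=\max\{x,0\}$, and $x_-=\max\{-x,0\}$. The proofs use four known results.

**(F1)** There is a universal $K$ such that any $n\le d$ vectors in $[-1,1]^d$ have a signed sum of norm at most $K\sqrt d$ (Spencer, 1985).

**(F2)** The zonotope $\sum_e[-b_e/2,b_e/2]\subset\mathbb R^k$ has volume $\sum_{|\mathcal H|=k}|\det(b_e)_{e\in\mathcal H}|$ (Schneider, 2014).

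**(F3)** For an origin-symmetric convex body $\Pi\subset\mathbb R^k$ with polar $\Pi^\circ$, the product $\operatorname{vol}(\Pi)\operatorname{vol}(\Pi^\circ)$ is at most the squared volume of the Euclidean unit ball, and hence at most $(2\pi e/k)^k$. This is the Blaschke–Santaló inequality (Schneider, 2014).

**(F4)** If $Y$ is a sum of $n$ independent mean-zero variables, each confined to an interval of length $b$, then $\mathbb P\{Y\ge x\}\le e^{-2x^2/(nb^2)}$ for $x\ge0$. The expected maximum of $q$ such sums is at most $b\sqrt{n\log(q)/2}$. Both follow from the moment bound of Hoeffding (1963).

Let $S^{(\ell)}$ be the sum of the $N$ centered scenarios of replication $\ell$. Its sample objective is

$$
\widehat J(z)+u(z)^\top S^{(\ell)}/N. \tag{A.1}
$$

### A.2. Auxiliary Rounding Lemma

For each $i\le N$, let $v_{ij}\in[-1,1]^d$ be finitely many vectors. A *fractional selection* is an array $x_{ij}\ge0$ with $\sum_jx_{ij}=1$ for every $i$, and its sum is $\mu(x)=\sum_{i,j}x_{ij}v_{ij}$. A *selection* $\mathbf j=(j_1,\dots,j_N)$ has sum $S_{\mathbf j}=\sum_iv_{ij_i}$.

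**Lemma 1 (Rounding within a half-space).** *Let $x$ be a fractional selection whose row $i$ is supported on a set $\sigma_i$, with $\sum_i(|\sigma_i|-1)\le d$. For every $\lambda\in\mathbb R^d$, there is a selection with $j_i\in\sigma_i$ for all $i$ such that*

$$
\|S_{\mathbf j}-\mu(x)\|\le2K\sqrt d,\qquad\lambda^\top S_{\mathbf j}\le\lambda^\top\mu(x).
$$

**Proof.** Suppose first that all entries are multiples of $2^{-q}$, with $q\ge1$. Each row has an even number of odd multiples, which can be paired within the row. There are at most $\sum_i\lfloor|\sigma_i|/2\rfloor\le d$ pairs. By (F1), the differences $v_{ij}-v_{ij'}$ of the pairs have a signed sum of norm at most $2K\sqrt d$. After reversing all signs if necessary, this sum has nonpositive inner product with $\lambda$.

Move mass $2^{-q}$ within each pair according to its sign. The result is a fractional selection supported on the sets $\sigma_i$, with entries that are multiples of $2^{-(q-1)}$. Its sum has moved by at most $2^{-q}\cdot2K\sqrt d$, and $\lambda^\top\mu$ has not increased. Repeating the step down to $q=1$ proves the claim for dyadic $x$. The general case follows by dyadic approximation, since there are finitely many selections and both inequalities are closed conditions. $\square$

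### A.3. Proof of Proposition 3(i)

Replacing each $X_i$ by its conditional mean given its cell in a grid of mesh $\eta$ changes $S$ by at most $N\eta$. Letting $\eta\to0$, it suffices to treat finitely supported distributions. Write $\mathbb P\{X_i=v_{ij}\}=p_{ij}>0$ and $p(\mathbf j)=\prod_ip_{ij_i}$. Call a selection *good* if $\|S_{\mathbf j}\|\le2R+2K\sqrt d$. The proof constructs a random experiment that always yields a good selection, but yields each $\mathbf j$ with probability at most $(1+C\sqrt N/R)^dp(\mathbf j)$.

**A random linear program.** Let $t_{ij}$ be independent exponential variables with rates $p_{ij}$. Let $\zeta$ be uniform on $[-R,R]^d$ and independent of them. Consider

$$
\min\sum_{i,j}t_{ij}x_{ij}\quad\text{subject to}\quad x\ge0,\quad\sum_jx_{ij}=1\ \ (i\le N),\quad\mu(x)-y=\zeta,\quad y\in[-R,R]^d.
$$

The feasible set is bounded and contains $(x,y)=(p,-\zeta)$. The $N+d$ equality constraints have full rank. The simplex method with bounded variables therefore supplies a basis that is primal and dual feasible, with solution $(x,y)$ and multipliers $\alpha\in\mathbb R^N$ and $\lambda\in\mathbb R^d$.

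Let $\sigma_i$ index the basic variables $x_{ij}$ in row $i$. Let $A$ index the nonbasic variables $y_a$, so that $y_A=R\epsilon$ for some $\epsilon\in\{-1,1\}^A$, and put $k=|A|$. Each $\sigma_i$ is nonempty, and counting basic variables gives $\sum_i(|\sigma_i|-1)=k$. Dual feasibility states that

$$
t_{ij}\ge\alpha_i+\lambda^\top v_{ij},\quad\text{with equality for }j\in\sigma_i,
$$

that $\lambda_a=0$ for $a\notin A$, and that $\lambda_ay_a=-R|\lambda_a|$ for $a\in A$. It follows that

$$
\lambda^\top\mu(x)=\lambda^\top\zeta-R\|\lambda\|_1\le0,\qquad\|\mu(x)\|\le2R.
$$

Lemma 1 now gives a good selection $\mathbf j$ with $j_i\in\sigma_i$ and $\lambda^\top S_{\mathbf j}\le0$. Define

$$
w_{ij}=(v_{ij_i}-v_{ij})_A\in[-2,2]^A,\qquad\mathcal H=\{(i,j):j\in\sigma_i,\ j\ne j_i\},\qquad D_{\mathcal H}=\bigl|\det(w_{ij})_{(i,j)\in\mathcal H}\bigr|.
$$

Then $|\mathcal H|=k$. Subtracting column $(i,j_i)$ from the other basic columns $(i,j)$ shows that $D_{\mathcal H}$ is the absolute determinant of the basis matrix, so $D_{\mathcal H}>0$.

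Every outcome of $(\zeta,t)$ therefore lies in $\mathcal P\cap\mathcal D$ for some tuple $(\mathbf j,A,\epsilon,\mathcal H)$ with $\mathbf j$ good, $|\mathcal H|=|A|$, and $D_{\mathcal H}>0$. The two events of a tuple are as follows.

- The primal event $\mathcal P$ is that $\zeta_A+R\epsilon$ lies in the parallelotope $(S_{\mathbf j})_A-\sum_{(i,j)\in\mathcal H}[0,1]\,w_{ij}$.
- The dual event $\mathcal D$ is that some $\lambda\in\mathbb R^A$ with $\lambda^\top(S_{\mathbf j})_A\le0$ satisfies $t_{ij}\ge t_{ij_i}-\lambda^\top w_{ij}$ for all $(i,j)$, with equality on $\mathcal H$.

For a fixed tuple, $\mathcal P$ depends only on $\zeta$ and $\mathcal D$ only on $t$. A union bound gives

$$
1\le\sum_{(\mathbf j,A,\epsilon,\mathcal H)}\mathbb P(\mathcal P)\,\mathbb P(\mathcal D). \tag{A.2}
$$

For $k=0$, the event $\mathcal D$ says that each $t_{ij_i}$ is the minimum of its row, which has probability $p(\mathbf j)$. Assume now that $k\ge1$.

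**The primal event.** The parallelotope has volume $D_{\mathcal H}$, which is at most $(2\sqrt k)^k$ by Hadamard's inequality. Thus

$$
\mathbb P(\mathcal P)\le(\sqrt k/R)^k. \tag{A.3}
$$

**The dual event.** Change variables from the $N+k$ basic costs to $(\tau,\lambda)$, where $t_{ij_i}=\tau_i$ and $t_{ij}=\tau_i-\lambda^\top w_{ij}$ on $\mathcal H$. This linear map has absolute determinant $D_{\mathcal H}$. At any real $x$, an exponential variable of rate $p$ has density at most $pe^{-px_+}$ and upper-tail probability $e^{-px_+}$. Using the density for basic costs and the tail for the others gives

$$
\mathbb P(\mathcal D)\le p(\mathbf j)\,D_{\mathcal H}\prod_{(i,j)\in\mathcal H}p_{ij}\int_{\lambda^\top(S_{\mathbf j})_A\le0}\ \prod_{i=1}^NI_i(\lambda)\,d\lambda, \tag{A.4}
$$

where

$$
I_i(\lambda)=\int_0^\infty\exp\Bigl(-\sum_jp_{ij}(\tau-\lambda^\top w_{ij})_+\Bigr)d\tau .
$$

The integral in (A.4) does not depend on $\mathcal H$.

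Put $g_i^\pm=\sum_jp_{ij}(\lambda^\top w_{ij})_\pm$. For $\tau\ge0$ and real $\omega$, the identity $(\tau-\omega)_+=\omega_-+(\tau-\omega_+)_+$ holds. By Jensen's inequality, the sum in the exponent is therefore at least $g_i^-+(\tau-g_i^+)_+$. Integrating over $\tau$ yields

$$
I_i(\lambda)\le(1+g_i^+)e^{-g_i^-}.
$$

Let $h(\lambda)=\frac12\sum_{i,j}p_{ij}|\lambda^\top w_{ij}|$. Because each $X_i$ has mean zero, $\sum_i(g_i^+-g_i^-)=\lambda^\top(S_{\mathbf j})_A$. On the domain of integration, this gives $\sum_ig_i^+\le h(\lambda)\le\sum_ig_i^-$. The arithmetic–geometric mean inequality then implies

$$
\prod_iI_i(\lambda)\le(1+h/N)^Ne^{-h}\le e^{-h^2/(4N)}+e^{-h/4},
$$

where the last step uses $x-\log(1+x)\ge x^2/(2+2x)$ for $x\ge0$.

**Summing over bases.** The function $h$ is the support function of the zonotope

$$
\Pi=\sum_{i,j}\bigl[-p_{ij}w_{ij}/2,\ p_{ij}w_{ij}/2\bigr]\subset\mathbb R^A,
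$$

which is full-dimensional whenever some $D_{\mathcal H}$ is positive. Since $\{h\le\rho\}=\rho\,\Pi^\circ$ and $k\le N$, the integral in (A.4) is at most

$$
\operatorname{vol}(\Pi^\circ)\int_0^\infty k\rho^{k-1}\bigl(e^{-\rho^2/(4N)}+e^{-\rho/4}\bigr)d\rho
\le\operatorname{vol}(\Pi^\circ)\bigl[(4Nk)^{k/2}+(4k)^k\bigr]
\le\operatorname{vol}(\Pi^\circ)\bigl(6\sqrt{Nk}\bigr)^k.
$$

By (F2), the coefficients $D_{\mathcal H}\prod_{\mathcal H}p_{ij}$ sum over $\mathcal H$ to $\operatorname{vol}(\Pi)$. For fixed $(\mathbf j,A,\epsilon)$, (F3) therefore gives

$$
\sum_{\mathcal H}\mathbb P(\mathcal D)\le p(\mathbf j)\bigl(12\pi e\sqrt{N/k}\bigr)^k.
$$

There are $\binom dk2^k$ choices of $(A,\epsilon)$ with $|A|=k$. Substituting the last bound and (A.3) into (A.2) yields

$$
1\le\sum_{\mathbf j\text{ good}}p(\mathbf j)\sum_{k=0}^d\binom dk\Bigl(\frac{24\pi e\sqrt N}{R}\Bigr)^k
=\mathbb P\{\|S\|\le2R+2K\sqrt d\}\Bigl(1+\frac{24\pi e\sqrt N}{R}\Bigr)^d.
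$$

This proves part (i) with $C_1=\max\{2K,24\pi e\}$. $\square$

### A.4. Proof of Proposition 3(ii)

The first step is a counting form of Spencer's entropy argument.

**Lemma 2 (Random signs).** *Let $v_1,\dots,v_n\in[-1,1]^d$, let $\epsilon_i$ be independent uniform signs, and let $0<s\le n/2$. Then*

$$
\mathbb P\Bigl\{\Bigl\|\sum_i\epsilon_iv_i\Bigr\|\le60\sqrt{n\log(e^2+d/s)}\Bigr\}\ge e^{-s}.
$$

**Proof.** Fix $\theta\in(0,1/2]$ and argue by induction on $n$, with $s=\theta n$. Put $\beta_n=\log(e^2+d/(\theta n))$ and $f(n)=\sqrt{n\beta_n}$, with $f(0)=0$ for the empty sum. Write $\beta=\beta_n$. Then $\beta\ge2$ and $de^{-3\beta}\le e^{-4}s$. For $1\le n'\le n$, the bound $\beta_{n'}\le\beta+\log(n/n')\le\beta\sqrt{n/n'}$ gives $f(n')\le(n'/n)^{1/4}f(n)$.

If $s<8$, then (F4) bounds the failure probability by $2de^{-3\beta}\le s/9\le1-e^{-s}$.

Suppose $s\ge8$, and let $U_a$ be the integer nearest to $\sum_i\epsilon_iv_{ia}/(8f(n))$. By (F4), $\mathbb P\{|U_a|\ge q\}\le2e^{-8q^2\beta}$ for integers $q\ge1$, so $\mathbb E|U_a|\le3e^{-8\beta}$. Gibbs' inequality bounds the Shannon entropy of $U_a$ by

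$$
3\beta\,\mathbb E|U_a|+\log\sum_{q\in\mathbb Z}e^{-3\beta|q|}\le3e^{-3\beta}.
$$

The vector $U$ thus has entropy at most $s/8$. By Jensen's inequality, an independent sign vector $\epsilon'$ gives the same $U$ with probability at least $e^{-s/8}$. On that event, $\chi=(\epsilon-\epsilon')/2$ satisfies $\|\sum_i\chi_iv_i\|\le4f(n)$. The number $n'$ of zeros of $\chi$ exceeds $3n/4$ with probability at most $e^{-n/8}\le e^{-s/4}$. The norm bound and $n'\le3n/4$ therefore hold together with probability at least $e^{-s/8}-e^{-s/4}\ge e^{-s/4}$.

Replacing the zeros of $\chi$ by fresh uniform signs produces a uniform sign vector. Given such a $\chi$, the induction hypothesis bounds the norm of the fresh part by $60f(n')\le56f(n)$ with probability at least $e^{-3s/4}$. Adding the norms and multiplying the probabilities completes the induction. $\square$

For general distributions, draw $2^q$ independent copies of each $X_i$. At stages $k=q-1,\dots,0$, pair the surviving copies of each $X_i$ in index order and keep one member of each pair by an independent fair coin. Let $T_k$ be $2^{-k}$ times the sum of the $2^kN$ survivors, and define $T_q$ in the same way from all copies. The coins are independent of the values, so $T_0$ has the distribution of $S$.

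Given the values and the earlier coins, $2^k(T_k-T_{k+1})$ is a random signed sum of $2^kN$ half-differences, each in $[-1,1]^d$. Apply Lemma 2 at stage $k$ with $s_k=2^{-k-1}s\le2^kN/2$. With probability at least $\prod_ke^{-s_k}\ge e^{-s}$,

$$
\|T_0-T_q\|\le60\sum_{k\ge0}2^{-k/2}\sqrt{N\log(e^2+2^{k+1}d/s)}\le C_2\sqrt{N\log(2+d/s)}.
$$

The law of large numbers gives $T_q\to0$ in probability as $q\to\infty$, which proves part (ii). $\square$

### A.5. Upper Bounds in Propositions 1 and 2

Let $M=\min_{\ell\le L}\|S^{(\ell)}\|$. Equation (A.1) implies $\Gamma\le2M/N\le2$, so it suffices to bound $\mathbb EM$. By (F4), $\mathbb E\|S^{(1)}\|\le\sqrt{N\log(2d)}$, which settles $L=1$. For $L\ge2$, let $M'$ be the minimum over the first $L-1\ge L/2$ replications. Independence of the last replication gives, for every $\rho>0$,

$$
\mathbb EM\le\mathbb E\min\{M',\rho\}+\mathbb P\{M'>\rho\}\sqrt{N\log(2d)}. \tag{A.5}
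$$

**Case 1: $N\ge d$ and $L\ge8^d$.** For $0<x\le1/2$, Proposition 3(i) with $R=2C_1\sqrt N\,x$ gives success probability at least $x^d$. Therefore

$$
\mathbb P\{M'>C_1\sqrt d+4C_1\sqrt N\,x\}\le e^{-Lx^d/2}.
$$

Take $\rho=C_1\sqrt d+2C_1\sqrt N$. Integrating over $x$ bounds the first term of (A.5) by $C_1\sqrt d+8C_1\sqrt N L^{-1/d}$. Also,

$$
\mathbb P\{M'>\rho\}\le2^{d+1}/L\le16\cdot4^{-d}L^{-1/d}.
$$

Hence $\mathbb EM\le C(\sqrt d+\sqrt NL^{-1/d})\le CN(\Phi_{\rm floor}+\Phi_{\rm rep})$.

**Case 2: $N<d$ or $L<8^d$.** Let $s=\min\{N,\frac13\log L\}$, so that $s\le d$, and take $\rho=C_2\sqrt{N\log(2+d/s)}$. Proposition 3(ii) gives $\mathbb P\{M'>\rho\}\le\exp(-Le^{-s}/2)\le2L^{-2/3}$. Since $\log(2d)\le\log(2+d/s)+\log(2s)$ and $\log(2s)\le L$, Equation (A.5) yields

$$
\mathbb EM/N\le C\sqrt{\log(2+d/s)/N}.
$$

If $s=N$, then $N\le d$ and the right-hand side is $C\Phi_{\rm floor}$. Otherwise $s=\frac13\log L\ge\frac16\log(2L)$ and $L^{-1/d}\ge e^{-3}$, so it is at most $C\Phi_{\rm rep}$.

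**Independent factors.** Apply Proposition 3 in dimension one to each coordinate, using $s/d$ in part (ii), and multiply the probabilities. Part (i) then holds for every $N$ with $C_1$ in place of $C_1\sqrt d$, and part (ii) holds for every $0<s\le d$. For $L\ge8^d$, the argument of Case 1 gives $\mathbb EM/N\le C(1/N+\Phi_{\rm rep})$. For $L<8^d$, the argument of Case 2 with $s=\frac13\log L$ gives $\mathbb EM/N\le C\Phi_{\rm rep}$. $\square$

### A.6. Lower Bounds in Propositions 1 and 2

The constructions use a standard lower bound on a tail probability.

**Lemma 3 (Tail of a signed sum).** *Let $|y_i|\ge1/2$ for $i\le n$, and let $q\in\{1,\dots,n\}$. For independent uniform signs, $\mathbb P\{\sum_i\epsilon_iy_i\ge\sqrt{nq}/4\}\ge24^{-q}$.*

**Proof.** Partition the indices into $q$ blocks of size at least $n/(2q)$. Each block sum $Y$ is symmetric, with $\mathbb EY^2\ge n/(8q)$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives $\mathbb P\{Y\ge\sqrt{n/(16q)}\}\ge1/24$, and the blocks are independent. $\square$

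Because $r$ is unrestricted, the expected cost of each decision can be prescribed. The following two instances have one optimal decision of expected cost zero, and all their other decisions have expected cost $\Delta>0$. Let $S$ be the centered scenario sum of one replication.

- In the *reliable-option instance*, the optimal decision has $u=0$ and the others have $u=e_1,\dots,e_d$. By (A.1), the optimal decision is a sample minimizer only if $\min_aS_a\ge-N\Delta$.
- In the *split instance*, the optimal decision has $u=(1,\dots,1)/(d+1)$ and the others have $u=0,e_1,\dots,e_d$. The optimal decision is a sample minimizer only if

$$
\psi(S):=\frac1{d+1}\sum_{a=1}^dS_a-\min\{0,S_1,\dots,S_d\}\le N\Delta.
$$

If the stated event has probability at most $1/(2L)$, then $\mathbb E\Gamma\ge\Delta/2$. An instance with fewer than $d$ factors can be padded with unused constant factors.

**A floor of order $1/N$.** Use the one-factor split instance with $\xi\sim\text{Bernoulli}(1/(2N))$. Then $S\in\mathbb Z+\frac12$, so $\psi(S)=|S|/2\ge1/4$ for every sample. With $\Delta=1/(5N)$, no sample returns the optimal decision. This instance has independent factors.

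**The floor under dependence.** Take $n$ scenarios with probabilities $p_i$ such that $Np_i\in\mathbb Z+\frac12$. In scenario $i$, let factor $a$ equal $(1-h_{ai})/2$, where $h_a\in\{-1,1\}^n$. For a sample with scenario counts $n_i$, put $y_i=n_i-Np_i$. Then $|y_i|\ge1/2$, $\sum_iy_i=0$, and $S_a=-h_a^\top y/2$. Both constructions below use the reliable-option instance.

For $d\ge4$, let $n$ be the largest power of two not exceeding $\min\{d/2,2N\}$. Set $Np_i=1/2$ for $i\ge2$ and $Np_1=N-(n-1)/2$. Let the $h_a$ be the rows of an $n\times n$ Hadamard matrix and their negatives. Orthogonality gives $\max_ah_a^\top y\ge\|y\|_2\ge\sqrt n/2$. No sample returns the optimal decision when $\Delta=\sqrt n/(5N)$, and $n\ge\min\{d,N\}/4$. Together with the preceding instance, this gives a floor of $c\,\Phi_{\rm floor}$ whenever $d<72N$.

For $d\ge72N$, take $n=2N$ equally likely scenarios and $q=\min\{N,\lfloor\log_{24}(d/(3N))\rfloor\}\ge1$. Choose $h_1,\dots,h_d$ independently and uniformly. For a fixed count vector, Lemma 3 shows that $\max_ah_a^\top y<\sqrt{2Nq}/4$ with probability at most $\exp(-d\,24^{-q})\le e^{-3N}$. There are $\binom{3N-1}{N}<2^{3N}$ count vectors, so some choice of the $h_a$ avoids this event for all of them. No sample then returns the optimal decision when $\Delta=\frac16\sqrt{q/N}$, which is at least $c\min\{1,\Phi_{\rm floor}\}$. This proves the last statement of Proposition 1.

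**The replication term.** Let the factors be independent $\text{Bernoulli}(1/2)$ variables.

If $d\ge24\log(2L)$, use the reliable-option instance with $q=\min\{N,\lfloor\log_{24}(d/\log(2L))\rfloor\}$ and $\Delta=\frac15\sqrt{q/N}$. By Lemma 3 and symmetry,

$$
\mathbb P\{\min_aS_a\ge-N\Delta\}\le\exp(-d\,24^{-q})\le1/(2L).
$$

Hence $\mathbb E\Gamma\ge\Delta/2\ge c\min\{1,\Phi_{\rm rep}\}$.

If $d<24\log(2L)$, then $\Phi_{\rm rep}\le CL^{-1/d}/\sqrt N$. Use the split instance. The affine map $y_a=S_a-\frac1{d+1}\sum_bS_b+\rho$ has determinant $1/(d+1)$ and sends $\{\psi\le\rho\}$ onto the simplex $\{y\ge0:\sum_ay_a\le(d+1)\rho\}$. Thus

$$
\operatorname{vol}\{\psi\le\rho\}=\frac{(d+1)^{d+1}\rho^d}{d!}\le(2e\rho)^d.
$$

The vector $S$ lies on a translate of $\mathbb Z^d$ and takes each value with probability at most $N^{-d/2}$. The unit cubes centered at its values in $\{\psi\le\rho\}$ have disjoint interiors and lie in $\{\psi\le\rho+1\}$. For $\rho\ge1$, it follows that

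$$
\mathbb P\{\psi(S)\le\rho\}\le(4e\rho/\sqrt N)^d.
$$

Set $\rho=\sqrt NL^{-1/d}/(8e)$. If $\rho\ge1$, this probability is at most $1/(2L)$, and $\Delta=\rho/N$ gives $\mathbb E\Gamma\ge\rho/(2N)$. If $\rho<1$, the floor $1/(5N)$ already exceeds $\rho/(5N)$. In both cases the worst-case gap is at least $c\,\Phi_{\rm rep}$.

Taking the larger of the replication bound and the applicable floor proves the lower bounds in both propositions. $\square$

### A.7. Proofs of Equation (2) and Propositions 4 and 5

**Proof of Equation (2).** Subtract the scenario cost of the last decision from every decision. This changes neither the sample minimizers nor the gap. The remaining differences, at most $m-1$ in number, lie in $[-1,1]$ and define an instance with at most $m-1$ factors and $W=2$. Proposition 1 gives the upper bound. The instances of Appendix A.6 have at most $d+2$ decisions and scenario costs in $[-1,2]$. Rescaling them to $[0,1]$, with $d=m-2$, gives the lower bound. $\square$

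**Proof of Proposition 4.** The upper bounds follow by substituting the stated choices into Proposition 1. For the lower bounds, let $LN\le B$. If $d=1$, then

$$
\Phi_{\rm rep}+\Phi_{\rm floor}\ge c\bigl(\sqrt N/B+1/N\bigr)\ge cB^{-2/3}.
$$

If $d\ge2$, then $\Phi_{\rm rep}^2\ge L^{1-2/d}\log(2+d/\log(2L))/B$, which suffices for $d=2$. For $d\ge3$, concavity gives $\log(2+d/x)\ge\log(2+d)/\max\{1,x\}$ for $x>0$. Since $L^{1-2/d}\ge L^{1/3}\ge c\max\{1,\log(2L)\}$, it follows that $\Phi_{\rm rep}^2\ge c\log(2d)/B$. $\square$

**Proof of Proposition 5.** The decomposition follows Lemma 1 of Ye et al. (2026), with the gap measured under $\widehat J$. Let $z_{\mathcal C}$ minimize $\widehat J$ among the candidates, and let $\widehat J_{N_2}$ be the evaluation average. Then

$$
J(\widehat z)-J(z^*)\le2\bar u\delta+\bigl[\widehat J(\widehat z)-\widehat J(z_{\mathcal C})\bigr]+\Gamma.
$$

Because $\widehat z$ minimizes $\widehat J_{N_2}$ among the candidates, the bracket is at most

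$$
\max_{\ell\le L}(\widehat J-\widehat J_{N_2})(z_\ell)+(\widehat J_{N_2}-\widehat J)(z_{\mathcal C}).
$$

Given the candidates, the second term has mean zero, and (F4) bounds the mean of the first by $W\sqrt{\log(L)/(2N_2)}$. Proposition 1 bounds $\mathbb E\Gamma$. $\square$
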